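# A Short Proof of Multiple Robustness and Efficiency in Dynamic Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic mediation analysis splits the long-run effect of a policy into immediate and delayed components, each either direct or mediated. Ge et al. (2023) constructed estimators of these four effects and showed that they are multiply robust and semiparametrically efficient. We give a short proof of both properties for the same estimators. Each estimating function is built from two copies of a single-stage mediation correction, so one identity describes its conditional mean. Integrating this identity under the stationary law bounds the bias in every robustness scenario. Integrating it under a perturbed stationary law gives the efficiency bound. The proof needs no differentiation of trajectory sums, no chaining and no sample splitting.

## 1. Introduction

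Mediation analysis asks how much of a treatment's effect passes through an intermediate variable. In mobile health and similar applications, treatments are assigned repeatedly, and each can affect later outcomes as well as the current one. Ge et al. (2023) model this situation as a mediated Markov decision process. They divide the average effect of a policy into an immediate direct effect (IDE), an immediate mediator effect (IME), a delayed direct effect (DDE) and a delayed mediator effect (DME). Their main result, Theorems 6.1 and 6.2 of that paper, establishes the consistency and efficiency of their multiply robust (MR) estimators.

The original proof is long for three reasons. First, each robustness scenario has its own argument, and asymptotic normality needs a further decomposition. These steps are written out for the IDE and left to analogy for the other effects. Second, the influence functions are found by differentiating limits of sums over entire trajectories. Third, the argument relies on the maximal inequalities of Dedecker and Louhichi (2002) and Chernozhukov et al. (2014), and on a submodel lemma of Kallus and Uehara (2022).

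**Contributions.** First, we write all five estimating functions in one form and compute its conditional mean (Lemma A.1). A single bias inequality then covers all four effects and all robustness scenarios. Second, we obtain the efficiency bound from the same lemma, which replaces the influence function calculations. Third, we control the stochastic error with one finite net and a union bound. The only limit theorems we import are the law of large numbers, the ergodic theorem and the martingale central limit theorem. Finally, we make explicit the ergodicity, moment and horizon conditions that the original statements leave implicit, and show that none can be dropped.

## 2. Related Work

For a single decision point, Tchetgen Tchetgen and Shpitser (2012) derived the efficient influence function of the mediation formula and its triple robustness. Our correction (4) is their augmentation term with randomized actions. Zheng and van der Laan (2017) treated longitudinal mediation over a finite horizon. Explicit remainder expansions for related finite-horizon problems appear in Díaz et al. (2026) and Ou et al. (2026). Luo et al. (2025) study dynamic mediation under linear structural equations. We know of no proof of the present theorems other than that of Ge et al. (2023).

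In off-policy evaluation without mediators, Liao et al. (2022) and Kallus and Uehara (2022) obtained double robustness from the Bellman equation and an invariance property of the density ratio. We use the same cancellation. The additional difficulty here is that the intervention itself depends on the unknown mediator law.

Our other tools are also known. Reading an influence function from a second-order expansion is standard; see Kennedy et al. (2023). Perturbing a stationary mean through the Poisson equation goes back to Schweitzer (1968), with weighted norms treated by Kartashov (1996). Greenwood and Wefelmeyer (1995) and Fan and Glynn (2026) use such perturbations for efficiency theory. Lemma A.2 combines the offset symmetrization of Liang et al. (2015) with blocking in the manner of Yu (1994). What we add is the representation (5) and the proof built on it.

## 3. Preliminaries

### 3.1. Data Generating Process

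A transition is a tuple $O=(S,A,M,R,S')$, and we write $X=(S,A,M)$. Given the state $S$, the action $A$ is drawn from a behavior policy $\pi_b(\cdot\mid S)$ on a finite set. The mediator $M$ has density $p_m(\cdot\mid S,A)$ with respect to a fixed measure $dm$. The integrable reward $R$ and the next state $S'$ follow a fixed law given $X$, and $r(X)=\mathbb E[R\mid X]$. None of these draws depends further on the past.

We observe $N$ i.i.d. trajectories $(O_{i,t})_{0\le t<T}$ and put $n=NT$. The process is stationary, so every state has the same law $\nu$ and every transition has the same law $P$. We write $P_n$ for the average over the $n$ transitions, $\|\cdot\|$ for the $L_2(P)$ norm, and $\mu f=\int f\,d\mu$. Constants $C$ do not depend on $(N,T)$.

### 3.2. Problem Formulation

The aim is to compare a target policy $\pi_e$ with a control policy $\pi_0$. Define a *regime* to be a distribution $\gamma(a,a'\mid s)$ on pairs of actions. The action $a$ is applied, and the mediator is drawn as if $a'$ had been applied. Two kinds occur:

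- A policy $\pi$ is the regime $\gamma(a,a'\mid s)=\pi(a\mid s)1\{a=a'\}$.
- The crossed regime $G$ is $\gamma(a,a'\mid s)=\pi_0(a\mid s)\pi_e(a'\mid s)$.

The one-step mean of $g(X)$ under $\gamma$ is

$$
L_\gamma g(s)=\sum_{a,a'}\gamma(a,a'\mid s)\int g(s,a,m)\,p_m(m\mid s,a')\,dm=\mathbb E[w_\gamma(X)g(X)\mid S=s], \tag{1}
$$

where

$$
w_\gamma(s,a,m)=\frac{\sum_{a'}\gamma(a,a'\mid s)\,p_m(m\mid s,a')}{\pi_b(a\mid s)\,p_m(m\mid s,a)}.
$$

Note that $w_\pi=\pi/\pi_b$ does not involve $p_m$. For the crossed regime, $w_G=\rho\,w_{\pi_0}$, where $\rho$ is the mediator ratio of Ge et al. Under $\gamma$, the state moves by the Markov kernel

$$K_\gamma f(s)=\mathbb E[w_\gamma(X)f(S')\mid S=s].$$

## 4. Effect Decomposition

The effects are built from five average rewards. In each, a regime $u$ moves the state and a regime $v$ collects the reward. Writing $K=K_u$, and $d$ for its invariant law, we have

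$$\eta=\lim_{t\to\infty}\nu K^tL_vr=d\,L_vr .$$

The table lists the five cases, with $g^\circ(s,m)=\sum_a\pi_0(a\mid s)g(s,a,m)$. Its last column is the one-step reward $c$ that enters the corresponding $Q$-function.

| Average reward | $u$ | $v$ | $c$ |
|---|---|---|---|
| $\eta^{\pi_e}$ | $\pi_e$ | $\pi_e$ | $r$ |
| $\eta^{G_e}$ | $\pi_e$ | $G$ | $r^\circ$ |
| $\eta^{\pi_{e,0}}$ | $\pi_e$ | $\pi_0$ | $L_{\pi_0}r$ |
| $\eta^{G_0}$ | $G$ | $\pi_0$ | $L_{\pi_0}r$ |
| $\eta^{\pi_0}$ | $\pi_0$ | $\pi_0$ | $r$ |

The four effects are the differences of consecutive rows:

$$
\mathrm{IDE}=\eta^{\pi_e}-\eta^{G_e},\quad \mathrm{IME}=\eta^{G_e}-\eta^{\pi_{e,0}},\quad \mathrm{DDE}=\eta^{\pi_{e,0}}-\eta^{G_0},\quad \mathrm{DME}=\eta^{G_0}-\eta^{\pi_0}.
$$

These are the definitions in Section 4 of Ge et al. Their causal assumptions give these quantities a potential-outcome interpretation, which the proofs below do not need.

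In every row, (1) shows that

$$L_uc=L_vr \tag{2}$$

for any function $r$ and any conditional density $p_m$.

## 5. Multiply Robust Estimators

Fix a row. Let $\omega$ be the density of $d$ with respect to $\nu$. Let $Q(x)=\sum_{t\ge0}\mathbb E^u[c(X_t)-\eta\mid X_0=x]$ be the relative value function, and put

$$V=L_uQ,\qquad h=Q-c+\eta .$$

The Bellman equation is the first identity below. The second follows by applying $L_u$ and using (2):

$$
\mathbb E[V(S')\mid X]=h(X),\qquad L_vr+KV-V=\eta . \tag{3}
$$

For an outcome $Y$ and a guess $g(X)$ at its regression, define the single-stage correction

$$
D_\gamma(Y,g)=w_\gamma(X)\{Y-g(X)\}+\sum_a\frac{\gamma(a,A\mid S)}{\pi_b(A\mid S)}\Big\{g(S,a,M)-\int g(S,a,m)\,p_m(m\mid S,A)\,dm\Big\}. \tag{4}
$$

We use it once for the reward and once for the next state:

$$
D=D_v(R,r)+D_u\big(V(S'),h\big),\qquad \phi=\omega(S)D,\qquad \psi=\eta+\phi. \tag{5}
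$$

To compare this with the original formulas, write $\bar g(s,a)=\int g(s,a,m)p_m(m\mid s,a)\,dm$. Then $D_\pi(Y,g)=w_\pi(Y-\bar g)$ and $D_G(Y,g)=w_G(Y-g)+w_{\pi_e}(g^\circ-\overline{g^\circ})$. Substituting $h=Q-c+\eta$ gives

$$
D=\begin{cases}
w_\pi\{R+V(S')-\bar Q-\eta\} & \text{for }\eta^{\pi},\ \pi\in\{\pi_e,\pi_0\},\\
w_G(R-r)+w_{\pi_e}\{c+V(S')-\bar Q-\eta\} & \text{for }\eta^{G_e},\\
w_{\pi_0}(R-\bar r)+w_{\pi_e}\{c+V(S')-\bar Q-\eta\} & \text{for }\eta^{\pi_{e,0}},\\
w_{\pi_0}(R-\bar r)+w_G\{c+V(S')-Q-\eta\}+w_{\pi_e}(Q^\circ-\overline{Q^\circ}) & \text{for }\eta^{G_0}.
\end{cases}
$$

Thus $\phi$ is exactly the augmentation term $I_\eta$ in Section 5.3 of Ge et al. This algebra does not use (3), so it holds at arbitrary values of the nuisance vector $\xi=(\omega,\pi_b,p_m,r,Q,\eta)$.

Let $\hat\xi=(\hat\omega,\hat\pi_b,\hat p_m,\hat r,\hat Q,\hat\eta_d)$ be an estimate, which may be computed from the same data. A hat on $L,w,c,V,h,D$ or $\psi$ means that its defining formula is evaluated at $\hat\xi$. Expectations and norms of such functions hold $\hat\xi$ fixed. The MR estimator of $\eta$ is $P_n\hat\psi$, and the MR estimators of the effects are the corresponding differences.

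## 6. Statistical Guarantees

For a signed measure $\mu$ and a function $W\ge1$, let $\|\mu\|_W=\int W\,d|\mu|$.

**Assumption 1 (Ergodicity).** Each kernel $K\in\{K_{\pi_e},K_{\pi_0},K_G,K_{\pi_b}\}$ converges exponentially fast to an invariant law $d$. That is, $\|K^t(s,\cdot)-d\|_W\le C\kappa^tW(s)$ for some $\kappa\in(0,1)$ and some $W\ge1$ with $\nu W<\infty$.

**Assumption 2 (Nuisance classes).** The true and estimated nuisances are bounded by $C$. The conditional densities $\pi_b,\hat\pi_b,p_m,\hat p_m$ are at least $1/C$. Each nuisance function and its estimate lie in a VC-type class of index $O(N^k)$, where $0\le k<1/2$.

Here VC type means that, for each probability measure $\mu$ and each $\varepsilon\in(0,1]$, the class contains an $\varepsilon$-net in $L_2(\mu)$ with at most $(C/\varepsilon)^{CN^k}$ elements. It is equivalent to require this for finitely supported $\mu$, because a finite separated set stays separated under a large empirical sample from $\mu$. As in Chernozhukov et al. (2014), classes are pointwise measurable. We call a nuisance vector *admissible* if it lies in these classes and obeys these bounds.

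**Assumption 3 (Moments).** $\mathbb E[|R|^q\mid X]\le C$ for some $q>(2-2k)/(1-2k)$.

A nuisance estimate is *consistent* if its $L_2(P)$ error tends to zero in probability.

**Theorem 6.1 (Multiple robustness).** *Let Assumptions 1 and 2 hold and let $NT\to\infty$. The MR estimator of an effect is consistent whenever all estimates in at least one of its listed sets are consistent:*

1. *IDE: $(\omega^{\pi_e},\pi_b,r)$, or $(\omega^{\pi_e},\pi_b,p_m)$, or $(Q^{\pi_e},Q^{G_e},\eta^{\pi_e},\eta^{G_e},r,p_m)$.*
2. *IME: $(\omega^{\pi_e},\pi_b,r)$, or $(\omega^{\pi_e},\pi_b,p_m)$, or $(Q^{G_e},Q^{\pi_{e,0}},\eta^{G_e},\eta^{\pi_{e,0}},r,p_m)$.*
3. *DDE: $(\omega^{\pi_e},\omega^{G_0},\pi_b,p_m)$, or $(Q^{\pi_{e,0}},Q^{G_0},\eta^{\pi_{e,0}},\eta^{G_0},r,p_m)$.*
4. *DME: $(\omega^{\pi_0},\omega^{G_0},\pi_b,p_m)$, or $(Q^{G_0},Q^{\pi_0},\eta^{G_0},\eta^{\pi_0},r,p_m)$.*

**Theorem 6.2 (Efficiency).** *Let Assumptions 1–3 hold, and let every nuisance estimate have $L_2(P)$ error $o_p(n^{-1/4})$. Let $\beta$ be one of the four effects, $\hat\beta$ its MR estimator, and $\varphi$ the corresponding difference of two functions $\phi$. As $n=NT\to\infty$,*

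$$
\sqrt n(\hat\beta-\beta)=\sqrt n\,P_n\varphi+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\sigma^2),\qquad \sigma^2=P\varphi^2 .
$$

*For each $T$, the semiparametric efficiency bound per trajectory is $\sigma^2/T$. Hence the asymptotic variance $\sigma^2/(NT)$ attains the bound.*

The proofs are in Appendices A and B. The hypotheses compare with those of Ge et al. as follows.

*Ergodicity.* They invoke exponential convergence informally in their Section 5.1, and Assumption 1 states it precisely. If it holds for $K_{\pi_e}$ with $W=1$, it follows for $K_{\pi_b}$. Indeed $K_{\pi_b}^j\ge C^{-j}K_{\pi_e}^j$, so $K_{\pi_b}^j$ strictly contracts total variation for large $j$. For fixed $T$, the condition on $K_{\pi_b}$ is not needed at all (Remark A.3).

*Boundedness.* Their proof treats terms containing $R$ and $\hat\eta_d$ as bounded. Assumption 3 covers bounded rewards and also Gaussian noise of bounded variance. The bound on $\hat\eta_d$ can be relaxed to $O_p(1)$ by restricting to an event of probability near one.

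*Rates.* They assume errors $O_p(N^{-k^*})$ with $k^*>1/4$, and their proof lets $N\to\infty$ at a given $T$. This implies our rate condition, as it does whenever $T=o(N^{4k^*-1})$. For longer horizons the conclusion is false under their rate alone (Section 7.1).

## 7. Examples

The following examples show that the three conditions cannot be dropped. The proofs do not depend on them.

### 7.1. Toy Example I: The Horizon

Put $\varepsilon=N^{-k^*}$. Take $\hat\omega^{\pi_e}=(1+\varepsilon)\omega^{\pi_e}$ and $\hat\eta_d^{\pi_e}=\eta^{\pi_e}+\varepsilon$, with all other nuisances exact. By (7), (12) and (13) below, the IDE estimator has error $P_n\varphi-\varepsilon^2+o_p(\varepsilon^2+n^{-1/2})$. The centered normal limit therefore requires $\sqrt n\,\varepsilon^2\to0$, that is, $T=o(N^{4k^*-1})$.

### 7.2. Toy Example II: Ergodicity

Let the action be binary with $\pi_b=1/2$, and let the mediator be constant. Let $\pi_e$ always treat and $\pi_0$ never treat. Take $S_t\equiv S_0\sim\mathrm{Bernoulli}(1/2)$ and $R=SA$. The process is stationary and the IDE is $1/2$. Yet with $N=1$, exact $(\omega,\pi_b,r)$ and $\hat Q=\hat\eta_d=0$, the estimator tends to $S_0$ as $T\to\infty$.

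### 7.3. Toy Example III: Moments

Keep these policies and this mediator, and take $T=1$, $k>0$ and i.i.d. uniform states on $[0,1]$. Let $R$ be independent symmetric noise with $\Pr(|R|>x)=x^{-q}$ for $x\ge1$, where $2<q<(2-2k)/(1-2k)$. With the other nuisances exact, the IDE estimator is $P_n[\hat\omega(S)Y]$, where $Y=2(2A-1)R$.

Set $\hat\omega=2$ on intervals of length $n^{-3}$ around the states with the $\lfloor n^k\rfloor$ largest values of $Y$, and $\hat\omega=\omega=1$ elsewhere. Assumption 2 holds and $\|\hat\omega-\omega\|\le n^{-1}$. With probability tending to one, the intervals contain no other sampled value of $S$. The selected values of $Y$ are at least of order $n^{(1-k)/q}$. The estimator therefore shifts by at least order $n^{-(1-k)(1-1/q)}$, which dominates $n^{-1/2}$.

## 8. Conclusion

Each MR estimator combines one single-stage correction for the reward with another for the next state. Multiple robustness and efficiency both follow from the conditional mean of their sum. Exchanging $\pi_e$ and $\pi_0$ gives the same results for the alternative decomposition in Appendix B of Ge et al.

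## A. Proof of Theorem 6.1

Fix a row of the table. Part I proves the main identity, Part II bounds the bias, and Part III bounds the stochastic error. Part IV combines them.

### Part I. The main identity

**Lemma A.1.** *For any fixed admissible $\hat\xi$,*

$$
\mathbb E[\hat D\mid S]=L_vr+K\hat V-\hat V-\hat\eta_d+B,\qquad B=B_v(R,\hat r)+B_u\big(\hat V(S'),\hat h\big), \tag{6}
$$

*where*

$$
\begin{aligned}
B_\gamma(Y,g)={}&\mathbb E\big[(\hat w_\gamma-w_\gamma)(X)\,\{\mathbb E[Y\mid X]-g(X)\}\,\big|\,S\big]\\
&+\sum_{a,a'}\gamma(a,a'\mid S)\Big\{\frac{\pi_b(a'\mid S)}{\hat\pi_b(a'\mid S)}-1\Big\}\int g(S,a,m)\,(p_m-\hat p_m)(m\mid S,a')\,dm .
\end{aligned}
$$

*The identity uses neither stationarity nor ergodicity.*

*Proof.* Put $y(X)=\mathbb E[Y\mid X]$. Given $S$, the two terms of $\hat D_\gamma(Y,g)$ in (4) have means

$$
\mathbb E[\hat w_\gamma(y-g)\mid S]\qquad\text{and}\qquad\sum_{a,a'}\gamma(a,a'\mid S)\frac{\pi_b(a'\mid S)}{\hat\pi_b(a'\mid S)}\int g(S,a,m)(p_m-\hat p_m)(m\mid S,a')\,dm .
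$$

By (1), subtracting $B_\gamma(Y,g)$ from their sum leaves $L_\gamma(y-g)+(L_\gamma-\hat L_\gamma)g=L_\gamma y-\hat L_\gamma g$. Applying this to both terms of $\hat D$ gives

$$\mathbb E[\hat D\mid S]-B=L_vr-\hat L_v\hat r+K\hat V-\hat L_u\hat h .$$

Finally, $\hat L_u\hat h=\hat V-\hat L_v\hat r+\hat\eta_d$ by (2). ∎

At $\hat\xi=\xi$ we have $B=0$, so (3) gives $\mathbb E[D\mid S]=0$. In particular, $\mathbb E[\phi\mid S]=0$.

### Part II. The bias

By (3) and (6), $\mathbb E[\hat D\mid S]=U+B$, where

$$U=(K-I)(\hat V-V)-(\hat\eta_d-\eta).$$

Since $dK=d$, we have $\mathbb E[\omega U]=dU=\eta-\hat\eta_d$. Therefore

$$
P\hat\psi-\eta=\mathbb E[(\hat\omega-\omega)U]+\mathbb E[\hat\omega B]. \tag{7}
$$

Let $e_\omega,e_b,e_p,e_r,e_Q,e_\eta$ be the $L_2(P)$ errors of the six components of $\hat\xi$, and put $\Delta=e_p+e_r+e_Q+e_\eta$. Because $\pi_bp_m$ is bounded below, every function $g$ satisfies

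$$
\sum_a\int|g(S,a,m)|\,dm\le C\,\mathbb E[\,|g(X)|\mid S]. \tag{8}
$$

All nuisances are bounded and all denominators are bounded below. Hence (8) and Jensen's inequality give

$$
\|\hat V-V\|+\|\hat h-h\|\le C\Delta,\qquad \|\hat w_\gamma-w_\gamma\|\le C\big(e_b+1\{\gamma=G\}e_p\big).
$$

Since $S'$ has the same law as $S$, Jensen's inequality and (3) also give $\|U\|\le C\Delta$ and $\|\mathbb E[\hat V(S')\mid X]-\hat h\|\le C\Delta$.

Now apply the Cauchy–Schwarz inequality to each product in (7). The second line of each $B_\gamma$ contributes at most $Ce_be_p$, and we obtain

$$
|P\hat\psi-\eta|\le C\Big[(e_\omega+e_b)\Delta+1\{v=G\}\,e_pe_r+1\{u=G\}\,e_p\Delta\Big]. \tag{9}
$$

### Part III. The stochastic error

**Lemma A.2.** *Let $\mathcal F$ be a class of functions of $O$ with $|f|\le1$. Suppose that, for each probability measure $\mu$, it contains a $1/n$-net in $L_1(\mu)$ with at most $\exp(H)$ elements, where $H\ge1$ and $n\ge2$. Then*

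$$\mathbb E\sup_{f\in\mathcal F}\big\{(P_n-P)f-2Pf^2\big\}\le CH(\log n)/n .$$

*Proof.* First let $O_1,\dots,O_\ell$ be i.i.d. from $P$, with $\ell\le n$. Put $F=f+f^2$. Since $F^2/4\le f^2$,

$$
\sum_j\{f(O_j)-Pf-2Pf^2\}\le\sum_j\{(F-F^2/4)(O_j)-P(F+F^2/4)\}.
$$

On the right, replace $P$ by evaluation at independent copies $O_j'$. By Jensen's inequality, this can only increase the expected supremum. Swapping each pair $(O_j,O_j')$ at random then bounds the expected supremum by

$$2\,\mathbb E\sup_fY_f,\qquad Y_f=\sum_j\{\epsilon_jF(O_j)-F(O_j)^2/4\},$$

where the $\epsilon_j$ are independent uniform signs.

Condition on the sample. Each summand is $6$-Lipschitz in $f(O_j)$, so passing to a $1/n$-net for the empirical measure costs at most $6$. The inequality $\cosh x\le\exp(x^2/2)$ gives $\mathbb E\exp(Y_f/2)\le1$. Over the net, therefore,

$$\mathbb E\max_fY_f\le2\log\sum_f\mathbb E\exp(Y_f/2)\le2H .$$

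The expected supremum of the original sum is thus at most $4H+12$.

For the actual data, choose $J=O(\log n)$ with $\kappa^{J-1}\le n^{-2}$, and split the transitions into $J$ blocks according to $t\bmod J$. Order each block by trajectory and then by time. By Assumption 1 for $K_{\pi_b}$, the law of a transition given its predecessors in the block has expected total variation distance at most $C\kappa^{J-1}$ from $P$. Replace the transitions by independent ones, one at a time and starting from the last. This changes the law of the block by at most $C/n$ in total.

A block sum is bounded by $4n$ in absolute value, so its expected supremum is at most $4H+C$. Add over the $J$ blocks and divide by $n$. ∎

We apply the lemma to $Z_n=(P_n-P)(\hat\psi-\psi)$. Fix $0<\alpha<1/2-k$ and put $\tau=n^\alpha$ and $R_\tau=1+\min(|R|,\tau)$. Let $\psi^\tau_{\xi'}$ be the estimating function at $\xi'$, with $R$ clipped to $[-\tau,\tau]$.

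For admissible $\xi'$ and $\xi''$, let $\delta(X)$ be the sum of the absolute differences of their components, and let $\tilde\delta(s)=\mathbb E[\delta(X)\mid S=s]$. In (5), $R$ appears only through $\omega w_vR$, and $S'$ only through $\omega w_uV(S')$. Boundedness and (8) therefore give

$$
|\psi^\tau_{\xi'}-\psi^\tau_{\xi''}|\le CR_\tau\{\delta(X)+\tilde\delta(S)\}+C\tilde\delta(S'). \tag{10}
$$

Under any probability measure $\mu$, the right side has mean at most $C\tau\,\mu^*\delta$. Here $\mu^*$ is an equal mixture of three laws on triples: that of $X$, and those obtained from $S$ and from $S'$ by drawing a fresh action and mediator. Nets of radius $1/(Cn)$ in $L_2(\mu^*)$ for the six components thus yield a $1/n$-net in $L_1(\mu)$ for

$$\mathcal F=\{\pm(\psi^\tau_{\xi'}-\psi^\tau_\xi)/(C\tau):\xi'\text{ admissible}\}.$$

So Lemma A.2 applies with $H=O(n^k\log n)$. Its supremum is nonnegative because $0\in\mathcal F$, and hence Markov's inequality bounds it in probability. Clipping changes each estimating function by at most $C|R|1\{|R|>\tau\}$. It follows that

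$$
|Z_n|\le\frac C\tau\,P\big(\psi^\tau_{\hat\xi}-\psi^\tau_\xi\big)^2+O_p\big(n^{\alpha+k-1}\log^2n\big)+O_p\big(\mathbb E[|R|1\{|R|>\tau\}]\big). \tag{11}
$$

The middle term is $o_p(n^{-1/2})$. The first term is at most $C\,\mathbb E[R_\tau^2]/\tau$. Since $R$ is integrable, this bound and the last term both vanish by dominated convergence. Thus $Z_n=o_p(1)$.

### Part IV. Consistency

We have the decomposition

$$
P_n\hat\psi-\eta=P_n\phi+(P\hat\psi-\eta)+Z_n. \tag{12}
$$

For any integrable $f$, the triangle inequality bounds $\mathbb E|P_nf-Pf|$ both by its value for one trajectory and by its value for one time point. The former vanishes as $T\to\infty$ by the ergodic theorem. The latter vanishes as $N\to\infty$ by the law of large numbers. So $P_nf\to Pf$ in probability whenever $NT\to\infty$, and in particular $P_n\phi=o_p(1)$.

All nuisance errors are bounded. By (9), the bias therefore vanishes in probability in each of the following cases:

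- $(Q,\eta,r,p_m)$ are consistently estimated.
- $(\omega,\pi_b,p_m)$ are consistently estimated.
- $(\omega,\pi_b,r)$ are consistently estimated and $u\ne G$.

Only the row $\eta^{G_0}$ has $u=G$, and the first three rows share $\omega=\omega^{\pi_e}$. Taking differences of consecutive rows proves all four statements. ∎

**Remark A.3.** If $T$ is bounded, then for large $n$ each block contains at most one transition per trajectory. Neither theorem then needs ergodicity of $K_{\pi_b}$. Theorem 6.1 does not need it for any $T$ when $N\to\infty$: average the $T=1$ case of Lemma A.2 over time and take $\tau=N^\alpha$.

## B. Proof of Theorem 6.2

Part I deduces asymptotic normality from (9) and (11). Part II obtains the efficiency bound from Lemma A.1.

### Part I. Asymptotic normality

Let $e$ be the sum of the six nuisance errors. Assumption 3 allows us to choose $\alpha$ with $1/(2q-2)<\alpha<1/2-k$. The last term of (11) is then $O_p(\tau^{1-q})=o_p(n^{-1/2})$. Since $\mathbb E[R^2\mid X]\le C$, inequality (10) and stationarity bound the first term by $Ce^2/\tau$. Hence

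$$
Z_n=o_p(e^2+n^{-1/2}). \tag{13}
$$

By (9), the bias is at most $Ce^2$. As $e^2=o_p(n^{-1/2})$, subtracting two rows of (12) gives $\hat\beta-\beta=P_n\varphi+o_p(n^{-1/2})$.

We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Theorem 3.2). If a martingale difference array satisfies $\mathbb E\max_jY_{nj}^2\to0$, and $\sum_jY_{nj}^2$ tends in probability to a constant $\sigma^2$, then $\sum_jY_{nj}\xrightarrow{d}\mathcal N(0,\sigma^2)$.

Since $\mathbb E[\varphi\mid S]=0$, the variables $\varphi(O_{i,t})/\sqrt n$ form a martingale difference array when ordered by trajectory and then by time. Their squares sum to $P_n\varphi^2$, which tends to $\sigma^2$ by Part IV of Appendix A. For every $\varepsilon>0$, their largest square has mean at most $\varepsilon+\mathbb E[\varphi^21\{\varphi^2>\varepsilon n\}]=\varepsilon+o(1)$. This proves the normal limit.

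### Part II. The efficiency bound

As in Ge et al., the model leaves the initial law and the three conditional laws of Section 3.1 unrestricted. The efficiency bound is the supremum of the Cramér–Rao bounds over parametric submodels. The three conditional laws simply factor the law of $O$ given $S$, so we perturb that law as a whole:

$$
P_\theta(do\mid s)=\{1+\theta\zeta(o)+o(\theta)\}P(do\mid s),\qquad \nu_\theta(ds)=\{1+\theta\zeta_0(s)+o(\theta)\}\nu(ds).
$$

The remainders are uniform, and the scores are bounded with $\mathbb E[\zeta\mid S]=0$ and $\nu\zeta_0=0$. Every such pair of scores occurs, with zero remainders. These scores are dense among all square-integrable scores with the same centering. They therefore generate the full tangent space and determine the bound (van der Vaart, 1998, Section 25.3).

*The invariant law is continuous.* Let $K_\theta$ be the kernel of the regime $u$ under $P_\theta$. Each conditional law changes by a uniform factor $1+O(\theta)$, so $|K_\theta-K|\le C|\theta|K$. The operator $K$ is bounded for $\|\cdot\|_W$, by Assumption 1 and because $dW\le C\nu W<\infty$. Hence $K_\theta\to K$ in operator norm.

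Choose $j$ so that $K^j$ contracts signed measures of total mass zero by a factor $1/4$. For small $\theta$, $K_\theta^j$ contracts them by $1/2$. By the contraction principle, $K_\theta$ has an invariant law $d_\theta$, and $\nu_\theta K_\theta^t\to d_\theta$. Moreover,

$$\|d_\theta-d\|_W\le2\|d(K_\theta^j-K^j)\|_W\to0 .$$

In particular, the average reward in the submodel is $\eta_\theta=d_\theta L_{v,\theta}r_\theta$.

*The derivative.* Apply Lemma A.1 with $P_\theta$ as the true law and the unperturbed $\xi$ as the working value. Each term of $B$ contains two differences between perturbed and unperturbed quantities. Each difference is uniformly $O(\theta)$; for the two regressions this uses $\mathbb E[|R|\mid X]\le C$ and $h=\mathbb E[V(S')\mid X]$. Thus, uniformly in the state,

$$
L_{v,\theta}r_\theta+K_\theta V-V-\eta=\mathbb E_\theta[D\mid S]+O(\theta^2)=\theta\,\mathbb E[D\zeta\mid S]+o(\theta).
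$$

The second equality uses $\mathbb E[D\mid S]=0$ and $\mathbb E[|D|\mid S]\le C$. Integrating against $d_\theta$ removes $K_\theta V-V$. Since $\mathbb E[D\zeta\mid S]$ is bounded and $d_\theta\to d=\omega\nu$, we obtain

$$
\eta_\theta-\eta=\theta\,\mathbb E[\phi\zeta]+o(\theta).
$$

The effect $\beta$ therefore has derivative $\mathbb E[\varphi\zeta]$ along the submodel.

*The bound.* The score of a trajectory is $\zeta_0(S_0)+\sum_{t<T}\zeta(O_t)$. Its summands are martingale differences and hence orthogonal. The Cramér–Rao bound of the submodel is thus

$$
\frac{(\mathbb E[\varphi\zeta])^2}{\nu\zeta_0^2+T\,\mathbb E[\zeta^2]}\le\frac{\sigma^2}{T},
$$

where the inequality is Cauchy–Schwarz. If $\sigma=0$, this completes the proof. Otherwise take $\zeta_0=0$ and $\zeta=\varphi_j-\mathbb E[\varphi_j\mid S]$, where $\varphi_j=\varphi1\{|\varphi|\le j\}$. Because $\mathbb E[\varphi\mid S]=0$, these scores tend to $\varphi$ in $L_2(P)$, and the ratio tends to $\sigma^2/T$.

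The efficiency bound is therefore $\sigma^2/T$, and the efficient influence function of a trajectory is $T^{-1}\sum_{t<T}\varphi(O_t)$. ∎
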